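# Three-Variable Interpolant Existence is Undecidable for Two-Variable First-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolter and Zakharyaschev proved that interpolant existence is undecidable for two-variable first-order logic $\mathsf{FO}^2$ with two built-in equivalence relations. For plain $\mathsf{FO}^2$, the problem is decidable. We show that undecidability needs no built-in relations once the interpolant may use a third variable: no algorithm decides whether a valid implication between $\mathsf{FO}^2$-sentences has a three-variable Craig interpolant. This holds for a fixed conclusion, without equality or constants, and with unary and binary predicates only. Hence the least number of variables in an interpolant is not computable. If constants and predicates of arity $k-1$ are admitted, the existence of $k$-variable interpolants is undecidable for every $k\ge 3$, even for one-variable inputs. The proofs use projective geometry over division rings.

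## 1. Introduction

By Craig's theorem [4], every valid first-order implication $\varphi\to\psi$ has an interpolant: a formula over the common symbols of $\varphi$ and $\psi$ that follows from $\varphi$ and entails $\psi$. If $\varphi$ and $\psi$ use only two variables, every interpolant may still need more. In fact, under natural closure conditions, the smallest extension of $\mathsf{FO}^2$ with Craig interpolation is full first-order logic [3]. So one would like to know how many variables a given implication requires.

Two cases are decidable. The existence of an interpolant with any number of variables is just validity in $\mathsf{FO}^2$. The existence of a two-variable interpolant, known as the interpolant existence problem (IEP) for $\mathsf{FO}^2$, was shown decidable by Jung and Wolter [11]. On the other hand, Wolter and Zakharyaschev [19] proved that the IEP becomes undecidable when two predicates must be interpreted as equivalence relations. They obtained the same result for a guarded fragment with constants and for a Boolean description logic, each with two equivalence relations.

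By [11], one cannot simply delete the equivalence relations from their first theorem. We show that they can be deleted in exchange for one more variable in the interpolant.

- There is a fixed $\mathsf{FO}^2$-sentence $\psi$ such that it is undecidable, given an $\mathsf{FO}^2$-sentence $\varphi$ entailing $\psi$, whether $\varphi$ and $\psi$ have a three-variable interpolant. The sentences use only unary and binary predicates, and neither equality nor constants (Theorem 9).
- For every $k\ge3$, the existence of $k$-variable interpolants is undecidable for one-variable sentences with constants and predicates of arity at most $k-1$ (Theorem 11).
- The existence of three-variable interpolants is undecidable for the guarded fragment and the Boolean description logic of [19] with their equivalence relations removed (Theorem 12).

In all of these results, the language of interpolants is richer than that of the inputs. That language has an undecidable validity problem, but this alone does not imply our results: the same is true of full first-order logic, for which the question is decidable.

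Interpolation in a language *weaker* than that of the inputs is surveyed in [14]. In particular, separating two-variable formulas with counting by $\mathsf{FO}^2$-formulas is undecidable [13]. For richer languages, undecidability is known for *uniform* interpolants of hybrid formulas [10].

The closest earlier techniques come from relation algebra and finite model theory. Hirsch [8], building on work with Hodkinson [9], used tilings to construct a finite relation algebra with an undecidable network satisfaction problem. Grohe [7] showed that the smallest finite model of a complete three-variable theory cannot be bounded recursively in its number of types. We need undecidability of Hirsch's kind for the three-variable theory of a *finite* structure, because $\mathsf{FO}^2$ has to describe that structure. We find it in the 315 flags of the three-dimensional projective space over the two-element field. Projective geometry is a classical tool in relation algebra [15, 2]. The standard geometric ingredients are credited where they occur.

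Section 2 fixes the terminology and states the results we rely on. Section 3 proves the main theorem. Section 4 treats more variables and other input languages, and Section 5 lists questions left open.

## 2. Preliminaries

Signatures consist of predicate symbols and, where stated, constants. Only equality has a prescribed interpretation. We write $\mathsf{FO}^k$ for the first-order formulas, possibly with equality, that use at most $k$ variables, and $\mathit{sig}(\varphi)$ for the signature of $\varphi$. As an input language, $\mathsf{FO}^2$ is constant-free and has only unary and binary predicates.

**Definition.** Let $\varphi,\psi$ be sentences and $\varrho=\mathit{sig}(\varphi)\cap\mathit{sig}(\psi)$. A *$k$-interpolant* for $\varphi$ and $\psi$ is an $\mathsf{FO}^k$-sentence $\iota$ over $\varrho$ with $\varphi\models\iota\models\psi$.

For an input language $\mathcal L$, we consider interpolant existence and explicit definition existence:

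- **($\mathcal L/\mathsf{FO}^k$-IEP)** Do given $\mathcal L$-sentences $\varphi,\psi$ have a $k$-interpolant?
- **($\mathcal L/\mathsf{FO}^k$-EDEP)** Given $\mathcal L$-sentences $\chi,\psi$ and a signature $\varrho$, is there an $\mathsf{FO}^k$-sentence $\iota$ over $\varrho$ with $\chi\models\psi\leftrightarrow\iota$?

Write $\mathfrak A\sim_{k,\varrho}\mathfrak B$ if there is a non-empty family of partial $\varrho$-isomorphisms from $\mathfrak A$ to $\mathfrak B$, each of size at most $k$, such that:

- the family is closed under restrictions;
- every member of size less than $k$ can be extended, within the family, to cover any given element of $\mathfrak A$ or of $\mathfrak B$.

Such structures satisfy the same $\mathsf{FO}^k$-sentences over $\varrho$; see, e.g., [5]. This gives the following criterion.

**Lemma 1.** *Let $\varrho=\mathit{sig}(\varphi)\cap\mathit{sig}(\psi)$. If $\mathfrak A\models\varphi$, $\mathfrak B\models\neg\psi$ and $\mathfrak A\sim_{k,\varrho}\mathfrak B$, then $\varphi$ and $\psi$ have no $k$-interpolant.*

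The next lemma is the usual reduction of interpolants to definitions; cf. [13].

**Lemma 2.** *Suppose $\varphi\models\psi$. Then $\varphi\models\iota\models\psi$ iff $(\psi\to\varphi)\models\psi\leftrightarrow\iota$.*

*Proof.* Both conditions say that $\iota$ is true in all models of $\varphi$ and false in all models of $\neg\psi$. ∎

A *projective space* consists of points, lines and an incidence relation satisfying three conditions:

- **(S1)** Any two distinct points $a,b$ lie on exactly one line $ab$.
- **(S2)** Every line has at least three points.
- **(S3)** If $a,b,c,d$ are distinct points and $ab$ meets $cd$, then $ac$ meets $bd$.

The *geometry* of a left vector space over a division ring has the one-dimensional subspaces as points, the two-dimensional subspaces as lines, and inclusion as incidence.

**Theorem 3** (Veblen–Young [18]; see also [17]). *A projective space containing two lines that do not meet is isomorphic to the geometry of a left vector space, possibly of infinite dimension, over a division ring.*

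**Theorem 4** (Macintyre [16]). *The universal theory of division rings is undecidable.*

By a *system* we mean a finite set $\mathcal E$ of equations $u+v=w$ and $uv=w$, where each of $u,v,w$ is an unknown or the constant $1$. It is *solvable* if it has a solution in some division ring.

By Theorem 4, solvability is undecidable. Indeed, the negation of a universal sentence reduces to finitely many systems. Pass to disjunctive normal form, replace each $t\ne t'$ by $(t-t')z=1$ with a new $z$, and name all subterms by new unknowns. Zero is defined by $z+z=z$, and subtraction by addition.

## 3. Undecidability of the $\mathsf{FO}^2/\mathsf{FO}^3$-IEP

We construct a fixed sentence $\psi$ and, for every system $\mathcal E$, a sentence $\varphi_{\mathcal E}$ such that $\mathcal E$ is solvable iff $\varphi_{\mathcal E}$ and $\psi$ have no 3-interpolant. The shared signature is $\varrho=\{P,L,H\}$, with three ordinary binary predicates.

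Let $D$ be a division ring. A *flag* over $D$ is a chain $x=(x_1\subset x_2\subset x_3)$ of subspaces of the left vector space $D^4$ with $\dim x_i=i$. We also put $x_0=0$ and $x_4=D^4$. The $\varrho$-structure $\mathfrak F(D)$ consists of all flags over $D$, with
$$P(x,y)\iff x_1=y_1,\qquad L(x,y)\iff x_2=y_2,\qquad H(x,y)\iff x_3=y_3 .$$
The structure $\mathfrak F(\mathbb F_2)$ has $15\cdot7\cdot3=315$ elements.

The idea is as follows. The sentence $\neg\psi$ describes $\mathfrak F(\mathbb F_2)$, and $\varphi_{\mathcal E}$ asks for a configuration of points and lines that solves $\mathcal E$. Three variables suffice to say that the points and lines form a projective space, but not to say anything about its division ring. So a 3-interpolant exists only if the configuration is impossible over *every* division ring.

### What three variables can say

Write $RS$ for the composition of binary relations $R$ and $S$, $U$ for the universal relation, and $N$ for $L\setminus P$. Let $\beta$ be the conjunction of the following statements:

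- **(equivalence)** $P$, $L$ and $H$ are equivalence relations.
- **(lines)** $PLP=U$ and $LP\cap PL\subseteq P\cup L$.
- **(planes)** (a) $LHP=U$; (b) $L\subseteq PH$; (c) $LP\cap PH\subseteq P\cup LH$; (d) $H\subseteq LPL$.
- **(size)** $NNN$ is reflexive and $LPL\ne U$.

By reusing variables in compositions, we can write $\beta$ as an equality-free $\mathsf{FO}^3$-sentence.

In a model of **(equivalence)**, call the $P$-, $L$- and $H$-classes *points*, *lines* and *planes*. Two classes of different kinds are *incident* if they intersect. Thus $LP(x,y)$ says that the line of $x$ is incident with the point of $y$, and $LPL(x,y)$ says that the lines of $x$ and $y$ have a common point.

**Lemma 5.** *Every $\mathfrak F(D)$ satisfies $\beta$. In any model of $\beta$, the points and lines form a projective space containing two lines that do not meet.*

*Proof.* Every chain of subspaces extends to a flag. So the classes in $\mathfrak F(D)$ correspond to subspaces, and incidence is inclusion. If $x_1\ne y_1$ and $y_1\subseteq x_2$, then $x_2=x_1+y_1$. This gives the second part of **(lines)** and (c). Statement (b) is transitivity of inclusion. The remaining statements are familiar facts about $D^4$: two points lie on a line, a line and a point lie in a plane, coplanar lines meet, lines have at least three points, and skew lines exist.

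Now take any model of $\beta$. Condition (S2) and the existence of two lines that do not meet follow from **(size)**. Any two points lie on a line since $PLP=U$. Suppose distinct points $p,q$ both lie on lines $\ell$ and $m$. Pick $x\in p\cap\ell$ and $y\in q\cap m$. Then $(x,y)\in (LP\cap PL)\setminus P$, and so $\ell=m$. This proves (S1).

The group **(planes)** has the following consequences.

- (a) Any line and any point lie in a common plane.
- (b) If $p$ lies on $\ell$ and $\ell$ lies in a plane $h$, then $p$ lies in $h$. To see this, take $x\in p\cap\ell$ and $y\in\ell\cap h$.
- (c) If distinct points $p,q$ of $\ell$ lie in $h$, then $\ell$ lies in $h$. Take $x\in p\cap\ell$ and $y\in q\cap h$.
- (d) Lines $\ell,m$ lying in $h$ have a common point. Take $x\in\ell\cap h$ and $y\in m\cap h$.

To prove (S3), let $ab$ and $cd$ have a common point $o$, and choose $e\in\{c,d\}$ with $e\neq o$. By (a), some plane $h$ contains $ab$ and $e$. By (b), it contains $a$, $b$ and $o$. By (c), it contains $cd$, and so, by (b), also $c$ and $d$. By (c) again, it contains $ac$ and $bd$. These lines meet by (d). ∎

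### What three variables cannot say

The next proof uses the relative position of two flags and the projection of a flag onto a pencil. Both are standard in the theory of buildings [1], but we prove what we need.

**Lemma 6.** *$\mathfrak F(D)\sim_{3,\varrho}\mathfrak F(D')$ for all division rings $D$ and $D'$.*

*Proof.* Define the *position* of flags $x,y$ to be the matrix
$$\mathrm{pos}(x,y)=\big(\dim(x_i\cap y_j)\big)_{0\le i,j\le4}.$$
Its diagonal determines which of $P$, $L$, $H$ and equality hold between $x$ and $y$. Its transpose is $\mathrm{pos}(y,x)$, and $\mathrm{pos}(x,x)$ depends on neither $x$ nor $D$. We show that the position-preserving partial maps of size at most 3 form the required family. It suffices to prove the following, for arbitrary $D$ and $D'$:

> $(*)$ Let $x,y,z$ be flags over $D$, and let $x',y'$ be flags over $D'$ with $\mathrm{pos}(x,y)=\mathrm{pos}(x',y')$. Then there is a flag $z'$ over $D'$ with $\mathrm{pos}(x,z)=\mathrm{pos}(x',z')$ and $\mathrm{pos}(y,z)=\mathrm{pos}(y',z')$.

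For $j\in\{1,2,3\}$, the *$j$-pencil* of a flag $y$ is the set of flags $z$ with $z_i=y_i$ for all $i\ne j$. Its members correspond to the one-dimensional subspaces of the two-dimensional space $y_{j+1}/y_{j-1}$. So it has at least three members.

*Claim 1. On the $j$-pencil of $y$, the map $z\mapsto\mathrm{pos}(x,z)$ takes exactly two values. One has a strictly larger sum of entries and is taken at exactly one flag, which we call the flag* nearest *to $x$. Both values are determined by $j$ and $\mathrm{pos}(x,y)$, independently of $D$.*

Let $m=\mathrm{pos}(x,y)$ and $Q=y_{j+1}/y_{j-1}$. Let $Q_i$ be the image of $x_i\cap y_{j+1}$ in $Q$. Then $\dim Q_i=m_{i,j+1}-m_{i,j-1}$. In the chain $0=Q_0\subseteq\dots\subseteq Q_4=Q$, the dimension grows by at most one at each step. Hence exactly one one-dimensional subspace $W$ occurs in it.

For $z$ in the pencil, $\mathrm{pos}(x,z)$ agrees with $m$ outside column $j$, and
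$$\dim(x_i\cap z_j)=m_{i,j-1}+\dim\big(Q_i\cap(z_j/y_{j-1})\big).$$
The last summand is $0$ if $\dim Q_i=0$, and $1$ if $\dim Q_i=2$. If $\dim Q_i=1$, it is $1$ when $z_j/y_{j-1}=W$ and $0$ otherwise. This proves Claim 1.

*Claim 2. If $z$ is nearest to $y$ in each of its three pencils, then $z=y$.*

For $1\le j\le4$, let $a_j$ be the least $i$ with $y_i\cap z_j\not\subseteq z_{j-1}$. Then $1\le a_j\le4$. Let $j\le3$. As $z$ is nearest to $y$ in its $j$-pencil, there is an $i$ such that the image of $y_i\cap z_{j+1}$ in $z_{j+1}/z_{j-1}$ is $z_j/z_{j-1}$. So $y_i\cap z_{j+1}$ is contained in $z_j$ but not in $z_{j-1}$, which gives $a_j\le i<a_{j+1}$. It follows that $a_j=j$ for all $j$. Therefore $z_j=z_{j-1}+(y_j\cap z_j)$, and induction on $j$ gives $z_j=y_j$. This proves Claim 2.

We prove $(*)$ by downward induction on the sum of the entries of $\mathrm{pos}(y,z)$, which is bounded. If $z=y$, take $z'=y'$. Otherwise, Claim 2 gives a $j$ such that $z$ is not nearest to $y$ in its $j$-pencil $\Pi$. Let $u\in\Pi$ be nearest to $y$. By the induction hypothesis, there is a flag $u'$ with
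$$\mathrm{pos}(x,u)=\mathrm{pos}(x',u'),\qquad \mathrm{pos}(y,u)=\mathrm{pos}(y',u').$$

Let $\Pi'$ be the $j$-pencil of $u'$. By Claim 1, the two positions occurring between $x$ and $\Pi$ are those occurring between $x'$ and $\Pi'$, and likewise for $y$ and $y'$. In particular, $u'$ is nearest to $y'$. Hence every $z'\in\Pi'\setminus\{u'\}$ satisfies $\mathrm{pos}(y',z')=\mathrm{pos}(y,z)$. We choose such a $z'$ as follows.

- If $z$ is nearest to $x$, then $u$ is not, and so $u'$ is not nearest to $x'$. Let $z'$ be the flag in $\Pi'$ nearest to $x'$.
- Otherwise, let $z'\in\Pi'$ differ both from $u'$ and from the flag nearest to $x'$. This is possible as $|\Pi'|\ge3$.

In either case, $\mathrm{pos}(x',z')=\mathrm{pos}(x,z)$. ∎

### Encoding equations

We use von Staudt's classical constructions of sums and products. They were combined with Theorem 4 in [12] to study representations of matroids.

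A *configuration* is a finite set of point names and line names, together with incidences "$p$ lies on $\ell$" and inequalities between names of the same kind. A *realisation* in a projective space assigns points and lines to the names, not necessarily injectively, so that these conditions hold. We write $\mathrm{col}(p,q,r)$ for the conditions that $p,q,r$ lie on a line with a new name.

Given a system $\mathcal E$, the configuration $K_{\mathcal E}$ consists of four groups of conditions, where $ij$ ranges over $12$, $23$ and $13$:

- **(frame)** The points $e_1,e_2,e_3$ are pairwise distinct, $e_i$ and $e_j$ lie on $\ell_{ij}$, and $\ell_{12}\ne\ell_{13}$. Also $1_{12}\ne e_1$ and $1_{23}\ne e_2$.
- **(values)** For every unknown $v$, and for $v=1$: the point $v_{ij}$ lies on $\ell_{ij}$, $v_{ij}\neq e_j$, $\mathrm{col}(v_{12},1_{23},v_{13})$ and $\mathrm{col}(1_{12},v_{23},v_{13})$.
- **(products)** For every $uv=w$ in $\mathcal E$: $\mathrm{col}(u_{12},v_{23},w_{13})$.
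- **(sums)** For every $u+v=w$ in $\mathcal E$, with a new point name $r$: $\mathrm{col}(r,u_{12},e_3)$, $\mathrm{col}(r,v_{13},e_2)$ and $\mathrm{col}(r,1_{23},w_{13})$.

**Lemma 7.** *If $\mathcal E$ has a solution in $D$, then $K_{\mathcal E}$ has a realisation in the geometry of $D^4$. If $K_{\mathcal E}$ has a realisation in the geometry of any left vector space over $D$, then $\mathcal E$ has a solution in $D$.*

*Proof.* Given independent vectors $f_1,f_2,f_3$ and $a\in D$, put $[a]_{ij}=D(f_i-af_j)$. The map $a\mapsto[a]_{ij}$ is a bijection from $D$ onto the points of the line $Df_i+Df_j$ other than $Df_j$. Comparing coefficients gives two facts.

1. The points $[a]_{12}$, $[b]_{23}$, $[c]_{13}$ are collinear iff $c=ab$. Indeed, the only combination of $f_1-af_2$ and $f_2-bf_3$ of the form $f_1-cf_3$ is $(f_1-af_2)+a(f_2-bf_3)=f_1-abf_3$.
2. The line through $[a]_{12}$ and $Df_3$ meets the line through $[b]_{13}$ and $Df_2$ exactly in the point $D(f_1-af_2-bf_3)$. This point is collinear with $[1]_{23}$ and $[c]_{13}$ iff $c=a+b$.

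Given a solution, choose independent $f_1,f_2,f_3\in D^4$. Send $e_i$ to $Df_i$, and send $v_{ij}$ to $[a]_{ij}$, where $a$ is the value of $v$. By 1 and 2, this extends to a realisation.

Conversely, take a realisation. By **(frame)**, the points $e_1,e_2,e_3$ are not collinear, so $e_i=Df_i$ for independent $f_1,f_2,f_3$. The points $1_{12}$ and $1_{23}$ have the form $[a]_{12}$ and $[b]_{23}$ with $a,b\ne0$. After rescaling $f_2$ and then $f_3$, we may assume that they are $[1]_{12}$ and $[1]_{23}$.

By **(values)** and 1, for every $v$ there is a single $a_v\in D$ with $v_{ij}=[a_v]_{ij}$ for all three $ij$. By **(products)**, **(sums)**, 1 and 2, the elements $a_v$ solve $\mathcal E$. ∎

### The sentences

Let $I$ be a finite index set, and let $\Lambda$ be a set of literals $\lambda(s,t)$ of the form $R(s,t)$ or $\neg R(s,t)$, with $R\in\varrho$ and $s,t\in I$. Using new unary predicates $X_s$, put
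$$\theta(\Lambda)=\bigwedge_{s\in I}\exists x\,X_s(x)\ \wedge\bigwedge_{\lambda(s,t)\in\Lambda}\forall x\forall y\,\big(X_s(x)\wedge X_t(y)\to\lambda(x,y)\big).$$

Let $I_{\mathcal E}$ be the set of incidences $(p,\ell)$ of $K_{\mathcal E}$. Every name occurs in one of them. For $s=(p,\ell)$ and $t=(q,m)$ in $I_{\mathcal E}$, the set $\Lambda_{\mathcal E}$ contains:

- $P(s,t)$ if $p$ and $q$ are the same name, and $\neg P(s,t)$ if $K_{\mathcal E}$ requires $p\ne q$;
- $L(s,t)$ if $\ell$ and $m$ are the same name, and $\neg L(s,t)$ if $K_{\mathcal E}$ requires $\ell\ne m$;
- $H(s,s)$, which serves only to make $H$ a shared symbol.

We record an observation for later use:

> $(\dagger)$ A model of $\beta$ has elements $a_s$, $s\in I_{\mathcal E}$, satisfying $\Lambda_{\mathcal E}$ iff $K_{\mathcal E}$ has a realisation in its projective space.

Indeed, given the $a_s$, send $p$ and $\ell$ to the point and the line of $a_{(p,\ell)}$. The positive literals make this well defined, and the negative ones give the inequalities. Given a realisation, pick $a_{(p,\ell)}$ in the intersection of the classes assigned to $p$ and $\ell$.

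Let $\Lambda_0$ be the set of all literals true in $\mathfrak F(\mathbb F_2)$, indexed by its 315 flags. With disjoint sets of new predicates, define
$$\varphi_{\mathcal E}=\theta(\Lambda_{\mathcal E}),\qquad\quad \psi=\neg\Big(\theta(\Lambda_0)\wedge\forall x\bigvee_{b\in\mathfrak F(\mathbb F_2)}X_b(x)\Big).$$
These are $\mathsf{FO}^2$-sentences without equality or constants, and their shared signature is $\varrho$.

**Theorem 8.** *Let $\mathcal E$ be a system.*

1. *If $\mathcal E$ is not solvable, then $\neg\beta$ is a 3-interpolant for $\varphi_{\mathcal E}$ and $\psi$.*
2. *If $\mathcal E$ is solvable, then $\varphi_{\mathcal E}$ and $\psi$ have no 3-interpolant.*
3. *If $\mathcal E$ has no solution in $\mathbb F_2$, then $\varphi_{\mathcal E}\models\psi$.*

*Proof.* First let $\mathfrak C\models\neg\psi$. If an element belongs to both $X_a$ and $X_b$, then the pairs $(a,b)$ and $(a,a)$ satisfy the same literals, and so $a=b$. Thus the sets $X_b$ partition $\mathfrak C$. They define a surjection $g\colon\mathfrak C\to\mathfrak F(\mathbb F_2)$ that preserves $P,L,H$ and their negations. Hence the two structures satisfy the same equality-free $\varrho$-sentences, and $\mathfrak C\models\beta$ by Lemma 5. This shows that $\neg\beta\models\psi$.

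(1) Suppose $\mathfrak A\models\varphi_{\mathcal E}\wedge\beta$. Picking $a_s\in X_s$ and applying $(\dagger)$, we realise $K_{\mathcal E}$ in the projective space of $\mathfrak A$. By Lemma 5 and Theorem 3, this space is the geometry of a vector space over a division ring. By Lemma 7, $\mathcal E$ is solvable, contrary to the assumption. So $\varphi_{\mathcal E}\models\neg\beta$.

(2) Let $\mathcal E$ have a solution in $D$. By Lemma 7 and $(\dagger)$, some flags $a_s$ satisfy $\Lambda_{\mathcal E}$ in $\mathfrak F(D)$. Setting $X_s=\{a_s\}$ expands $\mathfrak F(D)$ to a model of $\varphi_{\mathcal E}$. Setting $X_b=\{b\}$ expands $\mathfrak F(\mathbb F_2)$ to a model of $\neg\psi$. Now apply Lemmas 6 and 1.

(3) If $\mathfrak C\models\varphi_{\mathcal E}\wedge\neg\psi$, pick $a_s\in X_s$. The flags $g(a_s)$ satisfy $\Lambda_{\mathcal E}$ in $\mathfrak F(\mathbb F_2)$. By $(\dagger)$ and Lemma 7, $\mathcal E$ has a solution in $\mathbb F_2$. ∎

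One can decide whether a system has a solution in $\mathbb F_2$, so solvability remains undecidable for the systems that have none. Theorem 8 and Lemma 2 therefore give the main result.

**Theorem 9.** *The $\mathsf{FO}^2/\mathsf{FO}^3$-IEP and $\mathsf{FO}^2/\mathsf{FO}^3$-EDEP are undecidable, even for equality-free inputs. The former remains undecidable for valid implications with one fixed conclusion. In particular, no algorithm computes, for a valid $\mathsf{FO}^2$-implication, the least $k$ for which it has a $k$-interpolant.*

By [11], three cannot be replaced by two. Since $\neg\beta$ is equality-free, the theorem also holds if equality is excluded from interpolants.

**Example.** The system $\mathcal E=\{uv=w,\ vu=w',\ w'+s=w,\ st=1\}$ has a solution in $D$ iff $D$ is not commutative. So $\varphi_{\mathcal E}\models\psi$, and the quaternions show that there is no 3-interpolant. However, a finite model of $\varphi_{\mathcal E}\wedge\beta$ would yield a finite non-commutative division ring, contrary to Wedderburn's theorem. Thus $\neg\beta$ is an interpolant over finite structures. This cannot happen for 2-interpolants, because $\mathsf{FO}^2$ has the finite model property.

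## 4. Undecidability for More Variables and for Guarded and Description Logics

Fix $k\ge3$ and put $m=k-3$. We let the projective space depend on $m$ parameters, in such a way that keeping track of them uses up $m$ variables. The signature $\varrho_k$ has unary predicates $S_0,\dots,S_m$ and predicates $P,L,H$ of arity $m+2=k-1$.

A *$D$-array* consists of disjoint non-empty sets $S_0,\dots,S_m$, called *sorts*, and a map
$$f\colon S_1\times\dots\times S_m\times S_0\to\mathfrak F(D).$$
We call the elements of $S_0$ *objects*, and the tuples $\bar c\in S_1\times\dots\times S_m$ *parameter tuples*. An array is a $\varrho_k$-structure on the union of its sorts. For $R\in\{P,L,H\}$, the atom $R(\bar c,x,y)$ holds iff $\bar c$ is a parameter tuple, $x,y$ are objects, and $R(f(\bar c,x),f(\bar c,y))$ holds in $\mathfrak F(D)$.

A *request* consists of a sort $S_i$, a set $Y$ of fewer than $k$ elements, and a map $g\colon\prod_{j\ne i}(Y\cap S_j)\to\mathfrak F(D)$. An element $e\in S_i\setminus Y$ *meets* it if $f$, with $e$ in the place for $S_i$, agrees with $g$. The array is *generic* if all requests are met. In a generic array, every map $f(\bar c,\cdot)$ is onto $\mathfrak F(D)$.

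**Lemma 10.** *There is a generic $D$-array for every $D$, and a finite one for $D=\mathbb F_2$. If $\mathfrak A$ and $\mathfrak B$ are generic arrays over any two division rings, then $\mathfrak A\sim_{k,\varrho_k}\mathfrak B$.*

*Proof.* Start with any array. Add a new element meeting each request, and choose the remaining new values of $f$ arbitrarily. The union of $\omega$ such rounds is generic.

For $\mathbb F_2$, we use the usual probabilistic argument for extension axioms [6]. Take sorts of size $n$ and choose the values of $f$ independently and uniformly. For a fixed request, each of at least $n-k$ candidates meets it, independently of the others, with probability at least $\varepsilon=315^{-k^m}$. The number of requests is polynomial in $n$, while $(1-\varepsilon)^{n-k}$ decreases exponentially. So a generic array exists for large $n$.

Now let $\mathfrak A,\mathfrak B$ be generic arrays over $D,D'$, with maps $f,f'$. Consider the sort-preserving partial injections $h$ of size at most $k$ such that
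$$\mathrm{pos}\big(f(\bar c,x),f(\bar c,y)\big)=\mathrm{pos}\big(f'(h\bar c,hx),f'(h\bar c,hy)\big)$$
for all parameter tuples $\bar c$ and objects $x,y$ from the domain of $h$. These are partial isomorphisms. They include the empty map and are closed under restrictions. By symmetry, it remains to extend such an $h$, with domain $Y$ of size less than $k$, to an element $e\notin Y$ of $\mathfrak A$.

*Case 1: $e$ is an object.* If $Y$ contains a parameter tuple, it contains at most $k-1-m=2$ objects. So, for each parameter tuple $\bar c$ from $Y$, property $(*)$ provides a flag $z_{\bar c}$ over $D'$ with
$$\mathrm{pos}\big(f'(h\bar c,hx),z_{\bar c}\big)=\mathrm{pos}\big(f(\bar c,x),f(\bar c,e)\big)\quad\text{for all objects }x\in Y.$$
By genericity, there is an object $e'\notin h(Y)$ with $f'(h\bar c,e')=z_{\bar c}$ for all these $\bar c$. Map $e$ to $e'$.

*Case 2: $e\in S_i$ with $i\ge1$.* New conditions arise only for parameter tuples $\bar c$ from $Y\cup\{e\}$ that contain $e$. If there is one, $Y$ contains at most $k-m=3$ objects. So, for each such $\bar c$, repeated use of $(*)$ provides flags $z_{\bar c,x}$ over $D'$, indexed by the objects $x\in Y$, with the same pairwise positions as the flags $f(\bar c,x)$. These flags form a request in $\mathfrak B$ for sort $S_i$ over $h(Y)$. Map $e$ to an element that meets it. ∎

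Let $\mathsf{FO}^1_c$ be the one-variable fragment with equality, constants and predicates of any arity.

**Theorem 11.** *For every $k\ge3$, the $\mathsf{FO}^1_c/\mathsf{FO}^k$-IEP and $\mathsf{FO}^1_c/\mathsf{FO}^k$-EDEP are undecidable, already with predicates of arity at most $k-1$. The former remains undecidable for valid implications whose premise is a conjunction of ground literals and whose conclusion depends only on $k$.*

*Proof.* Obtain $\beta^{\bar z}$ from $\beta$ by relativising its quantifiers to $S_0$ and inserting new variables $\bar z=z_1,\dots,z_m$ as the first arguments of $P,L,H$. Then
$$\beta_k=\forall\bar z\,\Big(\bigwedge_{i=1}^mS_i(z_i)\to\beta^{\bar z}\Big)$$
is an $\mathsf{FO}^k$-sentence. Fix a finite generic $\mathbb F_2$-array $\mathfrak B_k$. It satisfies $\beta_k$, since $\beta$ is equality-free and every $f(\bar c,\cdot)$ is onto.

Name the elements $b$ of $\mathfrak B_k$ by constants. Let $\neg\psi_k$ be the conjunction of $\forall x\bigvee_b x=b$ and all ground literals true in $\mathfrak B_k$, including the inequalities. Its models are isomorphic to $\mathfrak B_k$, so $\neg\beta_k\models\psi_k$. With new constants $\bar d=d_1,\dots,d_m$ and $c_s$, put
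$$\varphi^k_{\mathcal E}=\bigwedge_{i=1}^mS_i(d_i)\ \wedge\bigwedge_{s\in I_{\mathcal E}}S_0(c_s)\ \wedge\bigwedge_{\lambda(s,t)\in\Lambda_{\mathcal E}}\lambda(\bar d,c_s,c_t).$$
The shared signature is $\varrho_k$. We verify the analogues of the three claims of Theorem 8.

1. In a model of $\varphi^k_{\mathcal E}\wedge\beta_k$, fixing the parameters $\bar d$ turns $S_0$ into a model of $\beta$ in which the $c_s$ satisfy $\Lambda_{\mathcal E}$. As before, $\mathcal E$ is then solvable. So $\neg\beta_k$ is a $k$-interpolant whenever $\mathcal E$ is not solvable.
2. If $\mathcal E$ has a solution in $D$, take a generic $D$-array and interpret $\bar d$ by any parameter tuple. Since $f(\bar d,\cdot)$ is onto, Lemma 7 and $(\dagger)$ let us interpret the $c_s$ so that $\varphi^k_{\mathcal E}$ holds. By Lemmas 10 and 1, there is no $k$-interpolant.
3. In a model of $\varphi^k_{\mathcal E}\wedge\neg\psi_k$, the flags $f(\bar d,c_s)$ satisfy $\Lambda_{\mathcal E}$ in $\mathfrak F(\mathbb F_2)$. So $\varphi^k_{\mathcal E}\models\psi_k$ unless $\mathcal E$ has a solution in $\mathbb F_2$.

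Undecidability follows as for Theorem 9. ∎

We now return to the other logics of [19]. Let $\mathsf{GF}^2_c$ be the two-variable guarded fragment with equality and constants, over unary and binary predicates. Let $\mathcal{ALC}^{\neg}$ be $\mathcal{ALC}$ with role negation. Let $\mathcal{ALC}^{\mathrm{RA}}$ extend it with role intersection, inverse, composition and the identity role. None of these logics has built-in equivalence relations.

**Theorem 12.** *The $\mathsf{GF}^2_c/\mathsf{FO}^3$-IEP and $\mathsf{GF}^2_c/\mathsf{FO}^3$-EDEP are undecidable. It is also undecidable whether a valid inclusion between $\mathcal{ALC}^{\neg}$-concepts has an interpolant in $\mathsf{FO}^3$, and whether it has one in $\mathcal{ALC}^{\mathrm{RA}}$.*

*Proof.* For $k=3$, the sentences of Theorem 11 belong to $\mathsf{GF}^2_c$ once their only quantifier is guarded by $x=x$.

In $\mathcal{ALC}^{\neg}$, the concept $\Box C=\forall P.C\sqcap\forall\neg P.C$ says that $C$ holds everywhere. The conjuncts of $\theta(\Lambda)$ for an index $s$ and for literals $R(s,t)$ and $\neg R(s,t)$ are expressed, respectively, by
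$$\neg\Box\neg X_s,\qquad\Box(\neg X_s\sqcup\forall\neg R.\neg X_t),\qquad\Box(\neg X_s\sqcup\forall R.\neg X_t).$$
The covering conjunct in $\psi$ is $\Box\bigsqcup_bX_b$. So $\varphi_{\mathcal E}$ and $\psi$ are equivalent to $\mathcal{ALC}^{\neg}$-concepts.

The sentence $\beta$ is a Boolean combination of inclusions $R\subseteq S$ between $\mathcal{ALC}^{\mathrm{RA}}$-roles, and each of them is expressed by $\Box\forall(R\cap\neg S).\bot$. Thus $\neg\beta$ gives an interpolant in both languages if $\mathcal E$ is not solvable. Conversely, every $\mathcal{ALC}^{\mathrm{RA}}$-concept translates into $\mathsf{FO}^3$, and any interpolating $\mathsf{FO}^3$-formula $\iota(x)$ yields the 3-interpolant $\forall x\,\iota(x)$. It remains to apply Theorem 8. ∎

## 5. Open Problems

For $\mathsf{FO}^2$-implications, interpolant existence is decidable with two variables, undecidable with three, and decidable again with no bound on the variables. Our proofs leave the following questions unanswered.

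- Is the $\mathsf{FO}^2/\mathsf{FO}^k$-IEP undecidable for every $k\ge4$ with unary and binary predicates only? Theorem 11 needs arity $k-1$. The usual encoding of tuples by elements lets one variable hold all the parameters, which breaks the proof of Lemma 10.
- Is the existence of 3-interpolants decidable over finite structures? Only finite fields arise there, so Theorem 4 no longer applies.
- What happens if interpolants may use counting quantifiers? These can fix the size of $\mathfrak F(\mathbb F_2)$, so Lemma 6 fails.
- Is the existence of $k$-interpolants decidable for inputs from the constant-free guarded fragment with unboundedly many variables?
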